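\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\widehat S}

\title{A Short Proof of the Optimal Rates for Distributed Learning
with Discretely Observed Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Shi stated matching upper and lower bounds, in the Sobolev norm, for
distributed spectral algorithms in functional linear regression with discretely
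observed covariates. We give a short proof of these bounds. Operator
concentration is replaced by one inequality for the mean of the empirical
resolvent, obtained by adding one observation at a time. The upper bounds, as
originally stated, are false for some values of the smoothness parameters. Our
proof covers every value for which they are true, and counterexamples settle
all the others. For those other values, the same proof gives the optimal rate
with a finer grid or fewer machines.
\end{abstract}

\section{Introduction}

Functional linear regression relates a scalar response $Y$ to a random curve
$X$ on $[0,1]$ through the model
\begin{equation}\label{model}
Y=\int_0^1\beta_0(t)X(t)\,dt+\epsilon .
\end{equation}
Recovering the slope $\beta_0$ from $N$ independent copies of $(X,Y)$ is a
statistical inverse problem. Liu and Shi \cite{LS} study it when the curves are
recorded only at points $r_1<\dots<r_{m+1}$ and the sample is split among $M$
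machines. Each machine replaces integrals by Riemann sums and runs a spectral
algorithm in the Sobolev space $W^{\alpha,2}$. The outputs are then averaged.
Their main result says that, for suitable $m$ and $M$, the squared Sobolev error
has the minimax order $N^{-2\theta/(1+2\theta+p)}$. Here $\theta$ measures the
regularity of $\beta_0$ and $p$ the decay of the covariance eigenvalues.

This paper derives both of their upper bounds from a single estimate in
expectation. The proof has three steps: a bound for the mean of the empirical
resolvent, an induction that passes to its powers, and a change of slope that
absorbs the quadrature error. We also give a brief proof of the lower bound.

Some restriction on $(\alpha,\theta,p)$ is unavoidable, because the upper bounds
of \cite{LS} do not hold in the generality claimed. We find the exact range in
which they hold. In that range we prove them for the same estimator, with the
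same or weaker requirements on $m$ and $M$.

Section \ref{sec:pre} fixes the setting and Section \ref{sec:main} states the
results. Section \ref{sec:disc} discusses earlier work, and Section
\ref{sec:proof} contains the proofs. The counterexamples are in the Appendix,
on which the convergence analysis does not depend.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Notations}

For vectors $u,v$ in a Hilbert space, $uv^*$ is the operator
$x\mapsto\ip vx u$. The order on self-adjoint operators is $\preceq$, and
$P+\lambda$ means $P+\lambda I$. Constants hidden in $\lesssim$ and $\asymp$ do
not depend on $N,M,m,\lambda$, nor on the choice of $\beta_0$ in Assumption
\ref{A1} below.

We use three classical facts about positive operators $P,Q$ \cite{Bh,Ka}.
\begin{itemize}
\item For $0\le s\le1$, the map $P\mapsto P^s$ is monotone and concave.
\item For $0\le s\le1$ and bounded $G$, the Heinz--Kato inequality states that
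$\|P^sGQ^s\|\le\|G\|^{1-s}\|PGQ\|^s$.
\item On trace class operators, $\ell(P):=\log\det(I+P)$ is monotone and
concave, and $\ell(P+Q)\le\ell(P)+\tr Q$.
\end{itemize}
For i.i.d.\ centered vectors $\xi_i$ in a Hilbert space and an integer $k\ge1$,
\begin{equation}\label{moment}
\EE\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|^{2k}\le C_k\,n^{-k}\,\EE\|\xi_1\|^{2k}.
\end{equation}
To see this, expand $\|\sum\xi_i\|^{2k}$ into products of inner products. A
product in which some index occurs exactly once has mean zero. There are
$O(n^k)$ others, and H\"older's inequality bounds each of their means by
$\EE\|\xi_1\|^{2k}$.

\subsection{Sobolev Spaces}

Fix $\alpha>1/2$ and put $a=\min\{\alpha,1\}$. Let $H=W^{\alpha,2}[0,1]$ carry
the unanchored inner product of \cite{LS}, or any equivalent one. Unmarked inner
products and norms refer to $H$. Define positive operators $L,L_m$ on $H$ by
\[
\ip{Lu}{v}=\int_0^1uv,\qquad
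\ip{L_mu}{v}=\sum_{k=1}^m(r_{k+1}-r_k)u(r_k)v(r_k).
\]
We recall some standard properties of Sobolev spaces \cite{ET,RS}. The operator
$L$ is injective, and its $j$-th eigenvalue is $\asymp j^{-2\alpha}$.
Multiplication is continuous on $W^{a,2}$. Finally, for every interval
$E\subset[0,1]$,
\begin{equation}\label{sob}
\|u\|_{W^{a,2}}\lesssim\|u\|_{L^2}^{1-a/\alpha}\|u\|^{a/\alpha},\qquad
\sup_{s,t\in E}|f(s)-f(t)|\lesssim|E|^{a-1/2}|f|_{a,E}.
\end{equation}
Here $|f|_{1,E}^2=\int_E|f'|^2$, and
$|f|_{a,E}^2=\iint_{E^2}|f(s)-f(t)|^2|s-t|^{-1-2a}\,ds\,dt$ for $a<1$. The second
inequality is the Sobolev embedding rescaled to $E$.

For a covariate $X\in H$, set
\[
Z=LX,\qquad z=L_mX,\qquad T=\EE ZZ^*,\qquad S=\EE zz^* .
\]
Then \eqref{model} reads $Y=\ip Z{\beta_0}+\epsilon$, while the discrete data
determine $z$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T$.

\subsection{Filter Functions}

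\begin{definition}[filter functions]
Fix $b>\|T\|$. Borel functions $\Psi_\lambda:[0,\infty)\to\mathbb R$,
$0<\lambda<1$, form a filter with qualification $\nu_\Psi$ if, writing
$\Phi_\lambda(t)=1-t\Psi_\lambda(t)$, we have
\[
\sup_{t\ge0}\,(t+\lambda)|\Psi_\lambda(t)|\lesssim1,\qquad
\sup_{0\le t\le b}t^\nu|\Phi_\lambda(t)|\lesssim\lambda^\nu
\quad\text{for each fixed }0\le\nu\le\nu_\Psi .
\]
\end{definition}

This is Definition 2 of \cite{LS}. There $b=(3\rho_\alpha+1)/2$, with
$\rho_\alpha$ serving as an upper bound for $\|T\|$. For
$0\le\theta\le\nu_\Psi$ and all $t\ge0$, the definition gives
\begin{equation}\label{filter}
t\Psi_\lambda^2(t)\lesssim\frac1\lambda
\min\Big\{1,\log\Big(1+\frac t\lambda\Big)\Big\},\qquad
|\Phi_\lambda(t)|\lesssim\Big(\frac\lambda{t+\lambda}\Big)^\theta+\II_{\{t>b\}}.
\end{equation}

\subsection{Distributed Spectral Regularization Algorithms}

Each machine receives $n=N/M$ observations and computes
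\[
\hat\beta=\Psi_\lambda(\hS)\,\frac1n\sum_{i=1}^nY_iz_i,\qquad
\hS=\frac1n\sum_{i=1}^nz_iz_i^* .
\]
The distributed estimator $\overline\beta$ is the average of the $M$ outputs.
It coincides with the estimator of \cite{LS}. Indeed, the square root of the
kernel integral operator is a unitary map $L^2\to H$, and it carries the
operators $\mathcal T_{\alpha}$ and $\mathcal T_{\alpha,\mathbf x}$ of that
paper to $T$ and $\hS$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

The assumptions are those of \cite{LS}, with the same numbering.

\begin{assumption}[slope]\label{A1}
$\beta_0=T^\theta g_0$, where $\theta\ge0$ and $\|g_0\|\le R$ for a fixed $R>0$.
\end{assumption}

\begin{assumption}[noise]\label{A2}
$\epsilon$ is centered, independent of $X$, and $\EE\epsilon^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[grid]\label{A3}
$r_1=0$, $r_{m+1}=1$, and $r_{k+1}-r_k\le C_d/m$ for all $k$.
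\end{assumption}

\begin{assumption}[covariate I]\label{A4}
$\EE\|X\|^2\le\kappa^2$, and for some $\rho\ge1$ we have
$\EE\ip Xf_{L^2}^4\le\rho\,(\EE\ip Xf_{L^2}^2)^2$ for all $f\in L^2$.
\end{assumption}

\begin{assumption}[covariate II]\label{A5}
$X$ is centered Gaussian in $H$ and $\EE\|X\|^2\le\kappa^2$.
\end{assumption}

Assumption \ref{A5} implies Assumption \ref{A4} with $\rho=3$.

\subsection{Minimax Lower Bounds}

\begin{theorem}[{\cite[Theorem 1]{LS}}]\label{thm:lower}
Let $\mu_j\asymp j^{-1/p}$ and $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. Then
\[
\lim_{\gamma\to0}\liminf_{N\to\infty}\inf_{\tilde\beta}\sup_{\beta_0}
\PP\Big\{\|\tilde\beta-\beta_0\|^2\ge\gamma N^{-\frac{2\theta}{1+2\theta+p}}\Big\}=1,
\]
where $\beta_0$ ranges over the slopes in Assumption \ref{A1} and $\tilde\beta$
over all estimators based on fully observed curves.
\end{theorem}

\subsection{Upper Bounds}

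Throughout this subsection, Assumptions \ref{A1}--\ref{A3} hold and
$\theta\le\nu_\Psi$. We measure the coarseness of the grid and the size of the
problem by
\[
\omega=m^{-a}\lambda^{-\frac{\alpha+a}{4\alpha}},\qquad
D=1+\sum_{j\ge1}\log(1+\mu_j/\lambda).
\]

\begin{theorem}[finite sample bound]\label{thm:finite}
Under Assumption \ref{A4} there is $c>0$ such that, whenever $0<\lambda<1$,
$\omega\le\min\{c,\lambda^\theta\}$ and $D\le cn$,
\[
\EE\|\overline\beta-\beta_0\|^2\lesssim
\lambda^{2\theta}+\frac D{\lambda N}+\frac{\lambda D}n+\frac1{n^2}.
\]
Under Assumption \ref{A5}, the last two terms can be replaced by
$(\lambda D/n)^2+n^{-2k}$ for any fixed integer $k\ge1$.
\end{theorem}

Now suppose that $\mu_j\lesssim j^{-1/p}$ with $0<p\le1$, and put
\begin{equation}\label{param}
\lambda=N^{-\frac1{1+2\theta+p}},\qquad
\gamma_0=\frac{2+2\theta}{2\alpha-1},\qquad
p_*=\min\Big\{p,\frac1{4\alpha+1}\Big\}.
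\end{equation}
Theorems 2 and 3 of \cite{LS} are the following statements.\footnote{In (I) we
read the printed limit $\Gamma\to0$ as $\Gamma\to\infty$, and take the supremum
over $\|g_0\|\le R$. The last line of that theorem restricts to $\theta\le1/2$,
whereas its hypotheses allow $\theta\le\nu_\Psi$. We treat the wider reading.}
\begin{itemize}
\item[(I)] Under Assumption \ref{A4}, if $m\ge\lambda^{-\gamma_0}$ and
$M=o(\min\{\lambda^{-2\theta},\lambda^{-(1+2\theta-p)/2}\})$, then
$\|\overline\beta-\beta_0\|^2=O_\PP(\lambda^{2\theta})$ uniformly in $\beta_0$.
\item[(II)] Under Assumption \ref{A5}, if
$1/m=o(\lambda^{\gamma_0}\log^{-2/(2\alpha-1)}N)$ and
$M=o(\lambda^{-(1+2\theta-p)}/\log N)$, then
$\EE\|\overline\beta-\beta_0\|^2\lesssim\lambda^{2\theta}$.
\end{itemize}
No $M$ is admissible in (I) when $\theta=0$, or in (II) when $(\theta,p)=(0,1)$.
In all other cases, the truth of these statements is decided by three conditions:
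\begin{align}
\gamma_0&\ge\theta+\frac{\alpha+1}{4\alpha},\tag{G}\label{G}\\
\theta&\le\tfrac32(1+p)-p_*,\tag{M1}\label{M1}\\
\theta&\le1+2p-p_*.\tag{M2}\label{M2}
\end{align}

\begin{theorem}[optimal rates]\label{thm:rates}
Assume \eqref{G} and $m\ge\lambda^{-\gamma_0}$. If $\theta=0$, assume also that
$m\lambda^{\gamma_0}\to\infty$. Then, for all large $N$,
\[
\sup_{\beta_0}\EE\|\overline\beta-\beta_0\|^2\lesssim N^{-\frac{2\theta}{1+2\theta+p}}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] Assumption \ref{A4} and \eqref{M1} hold, and
$M\le\lambda^{-(1+2\theta-p)/2}$;
\item[(b)] Assumption \ref{A5} and \eqref{M2} hold, and
$M\le\lambda^{-(1+2\theta-p)}$.
\end{itemize}
\end{theorem}

Case (a) gives (I) by Markov's inequality. Case (b) gives (II) without its
logarithmic factors. The next result shows that no true case has been left out.

\begin{proposition}[exact range]\label{prop:sharp}
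Fix $(\alpha,\theta,p)$ and exclude the vacuous cases above. As an assertion about
all admissible filters, covariates and grids, {\rm(I)} is false unless \eqref{G}
and \eqref{M1} hold. Likewise, {\rm(II)} is false unless \eqref{G} and \eqref{M2}
hold.
\end{proposition}

\section{Discussions and Comparisons}\label{sec:disc}

\subsection{Discussions on the Parameter Range}

Condition \eqref{G} always holds for $\alpha\le3/2$. For $\alpha=2$ it means
$\theta\le7/8$, and for $\alpha\ge4$ it always fails. Conditions \eqref{M1} and
\eqref{M2} hold whenever $\theta\le1$, so they place no restriction on Tikhonov
regularization.

Two steps in \cite{LS} explain why these conditions are absent there. Lemma 10
of that paper bounds the error of a left Riemann sum by $O(m^{-\alpha+1/2})$.
For $\alpha>3/2$ this fails for $f(t)=t$, whose error on the uniform grid is
$1/(2m)$. Also, the proof of its Lemma 2 estimates
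$\Phi_\lambda(\hS)T^\theta$ as though it were $\Phi_\lambda(\hS)\hS^\theta$.

Outside the range of Theorem \ref{thm:rates}, Theorem \ref{thm:finite} still
gives the optimal rate, once $m$ is large enough and $M$ small enough for its
hypotheses to hold and its last two terms to be $O(\lambda^{2\theta})$.

\subsection{Comparisons with Related Results}

For fully observed curves and $M=1$, Gupta, Sivananthan and Sriperumbudur
\cite{GSS} obtain the same rate in probability, together with a lower bound.
Distributed spectral algorithms with bounded kernels are analyzed in
\cite{BM,GLZ}. Yan and Yao \cite{YY} treat a different model, in which the
discrete observations are themselves noisy.

The argument of \cite{LS} conditions on an event on which $\hS+\lambda$ and
$T+\lambda$ are comparable. It bounds the probability of the complement twice,
once by second moments and once by Bernstein inequalities, and it estimates the
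error terms on the event and off it. Our proof has no such event and uses no
exponential inequality. One application of Markov's inequality remains, only
because the qualification of the filter is assumed on $[0,b]$ rather than on
$[0,\infty)$.

The closest work in method is that of Mourtada and Rosasco \cite{MR}. They avoid
concentration for ridge regression by combining exchangeability, rank-one
updates and operator convexity, and our use of Jensen's inequality for the noise
term follows theirs. Their analysis assumes bounded covariates and is effective
for $n\gtrsim1/\lambda$. Statement (II) involves Gaussian covariates, general
filters and much smaller local samples.

Lemma \ref{lem:res} combines known devices. Inequality \eqref{joseph} is the
Joseph form of the Kalman update \cite{BJ}, and bounding a mean Riccati iterate
through a suboptimal gain is familiar from \cite{Si}. A recursion like ours, with
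the sample size reduced by a log-determinant, appears in Sollich and Halees
\cite{SH} as an approximation to Gaussian process learning curves. The
telescoping step is the elliptical potential argument; see \cite{APS}.

Reducing a bias to diagonal entries by sign symmetry is standard for Gaussian
designs; see \cite{Kim} for recent work on the expected risk of spectral filters.
The lower bound uses the volume form of Fano's method \cite{DW}.

\section{Convergence Analysis}\label{sec:proof}

\subsection{Deriving Upper Bounds}

We first note that $z$ inherits the fourth moment condition. For $f\in H$ we
have $\ip Xf_{L^2}=\ip X{Lf}$, and $L$ has dense range. By Fatou's lemma, the
inequality in Assumption \ref{A4} therefore holds for every functional
$\ip Xv$, and in particular for $\ip zv=\ip X{L_mv}$. For a bounded $P\succeq0$,
write $\ip z{Pz}=\sum_j\ip z{P^{1/2}e_j}^2$ in an orthonormal basis. Applying
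Cauchy--Schwarz to each term gives
\begin{equation}\label{kurt}
\EE\big[\ip z{Pz}\,zz^*\big]\preceq\rho\tr(PS)\,S .
\end{equation}
This is the only property of $z$ needed in the first lemma.

\begin{lemma}[mean resolvent]\label{lem:res}
Let $A=S+\lambda$, $B=\hS+\lambda$ and $\eta=4\rho\,\ell(S/\lambda)/n$. If
$\eta\le1$, then $\EE B^{-1}\preceq(1+\eta)A^{-1}$. Equivalently,
\begin{equation}\label{key}
\EE\big[(A-B)B^{-1}(A-B)\big]\preceq\eta A .
\end{equation}
\end{lemma}

\begin{proof}
Put $P_k=(n\lambda+\sum_{i\le k}z_iz_i^*)^{-1}$. Starting from $t_0=0$, define
deterministic quantities
\[
\Pi_k=(n\lambda+t_kS)^{-1},\qquad h_k=\frac1{1+\rho\tr(\Pi_kS)},\qquad
t_{k+1}=t_k+h_k .
\]
We show by induction that $\EE P_k\preceq\Pi_k$. For $k=0$ there is equality.
Write $z=z_{k+1}$ and $w=1+\ip z{P_kz}$, so that $P_{k+1}=P_k-P_kzz^*P_k/w$ by
the Sherman--Morrison formula. For every vector $g$,
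\begin{equation}\label{joseph}
P_{k+1}\preceq(I-gz^*)P_k(I-zg^*)+gg^*,
\end{equation}
because the difference of the two sides is $w(g-P_kz/w)(g-P_kz/w)^*$. Take
$g=h_k\Pi_kz$. As $P_k$ is independent of $z$, the induction hypothesis and
\eqref{kurt} give
\begin{align*}
\EE P_{k+1}
&\preceq\Pi_k-2h_k\Pi_kS\Pi_k
 +h_k^2\,\Pi_k\,\EE\big[(1+\ip z{\Pi_kz})zz^*\big]\,\Pi_k\\
&\preceq\Pi_k-h_k\Pi_kS\Pi_k\ \preceq\ \Pi_{k+1}.
\end{align*}
The last step is $1-x\le(1+x)^{-1}$, since $\Pi_k$ commutes with $S$.

It remains to bound $t_n$. We have $1-h_k=\rho\tr(h_k\Pi_kS)$, so the eigenvalues
of $h_k\Pi_kS$ lie in $[0,1]$, where $x\le2\log(1+x)$. Since
$I+h_k\Pi_kS=\Pi_k\Pi_{k+1}^{-1}$ and $t_n\le n$, telescoping gives
\[
n-t_n=\sum_{k<n}(1-h_k)\le2\rho\sum_{k<n}\ell(h_k\Pi_kS)
=2\rho\,\ell\Big(\frac{t_nS}{n\lambda}\Big)\le\frac{n\eta}2 .
\]
Hence $\EE B^{-1}\preceq n\Pi_n\preceq(1-\eta/2)^{-1}A^{-1}\preceq(1+\eta)A^{-1}$.
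Because $\EE B=A$, the left side of \eqref{key} equals $A(\EE B^{-1})A-A$.
\end{proof}

Inequality \eqref{key} controls all powers of the resolvent. We apply the next
lemma both to the sampling error and to the quadrature error.

\begin{lemma}[powers]\label{lem:pow}
Let $0<\lambda<1$, and let $A,B\succeq\lambda I$ be any operators satisfying
\eqref{key}, with $A$ deterministic and $\|A\|,\eta\lesssim1$. Then, for each
fixed $s\ge-1/2$ and all $v\in H$,
\[
\EE\|B^{-s}A^sv\|^2\lesssim(1+\eta\lambda^{1-2s})\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Expanding \eqref{key} gives $A(\EE B^{-1})A+\EE B\preceq(2+\eta)A$, so
$\EE B^{\pm1}\preceq(2+\eta)A^{\pm1}$. For $|s|\le1/2$, concavity and
monotonicity of $P\mapsto P^{2|s|}$ yield $\EE B^{-2s}\preceq(2+\eta)A^{-2s}$,
which proves the claim. For $s>1/2$, use
\[
B^{-s}A^s=B^{-(s-1)}A^{s-1}+B^{1/2-s}\,B^{-1/2}(A-B)A^{s-1}.
\]
The first term is covered by induction. By \eqref{key}, the second term applied
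to $v$ has mean square at most $\lambda^{1-2s}\eta\|A\|^{2s-1}\|v\|^2$.
\end{proof}

The third lemma shows that the discretized data follow a linear model with a
slightly different slope, up to a small remainder.

\begin{lemma}[discretization]\label{lem:disc}
Let $\omega\le\min\{c,\lambda^\theta\}$ with $c$ small enough. Then
$\ell(S/\lambda)\lesssim D$ and $\|S\|\le(b+\|T\|)/2$. Moreover,
$Y=\ip z{\beta_1}+d+\epsilon$, where $\beta_1\in H$ is deterministic and
\[
\|\beta_1-\beta_0\|\lesssim\lambda^\theta,\qquad
\EE d^2\lesssim\lambda^{1+2\theta},\qquad
\|(S+\lambda)^{-\theta}\beta_1\|\lesssim1 .
\]
\end{lemma}

\begin{proof}
Sum the second inequality of \eqref{sob} over the grid cells $E$. The quadrature
error of a function $f$ is then
$\lesssim\sum_E|E|^{a+1/2}|f|_{a,E}\lesssim m^{-a}\|f\|_{W^{a,2}}$, by
Cauchy--Schwarz. Taking $f=uv$ with $\|v\|\le1$, we get
\[
\|(L-L_m)u\|\lesssim m^{-a}\|u\|_{W^{a,2}}
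\lesssim m^{-a}\|L^{1/2}u\|^{1-a/\alpha}\|u\|^{a/\alpha}
\le\omega\|(L+\sqrt\lambda)u\|.
\]
The last step holds because $\lambda^{1/4}\|L^{1/2}u\|$ and $\lambda^{1/2}\|u\|$
are both at most $\|(L+\sqrt\lambda)u\|$. Thus
$F=(L-L_m)(L+\sqrt\lambda)^{-1}$ satisfies $\|F\|\lesssim\omega$, and
$\|F\|\le1/2$ for small $c$. With $G=I-F$, the definition of $F$ says that
\begin{equation}\label{change}
GZ=z+\sqrt\lambda\,FX .
\end{equation}

It follows that $\delta^2:=\EE\|Z-z\|^2\lesssim\omega^2$. Since
$\|S\|^{1/2}\le\|T\|^{1/2}+\delta$, the bound on $\|S\|$ holds for small $c$.
Also $S\preceq2GTG^*+2\lambda\EE(FX)(FX)^*$, so
$\ell(S/\lambda)\le\ell(5T/\lambda)+\kappa^2\lesssim D$.

Set $\beta_1=(G^*)^{-1}\beta_0$ and $d=\sqrt\lambda\ip{FX}{\beta_1}$. By
\eqref{change}, $\ip Z{\beta_0}=\ip z{\beta_1}+d$. The bounds on $d$ and on
$\beta_1-\beta_0=F^*\beta_1$ follow from $\|F\|\lesssim\lambda^\theta$. For the
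last claim it now suffices to prove $\|A^{-\theta}T^\theta\|\lesssim1$, where
$A=S+\lambda$.

If $\theta\le1/2$, then \eqref{change} gives $\|A^{-1/2}GT^{1/2}\|\lesssim1$, and
the Heinz--Kato inequality gives $\|A^{-\theta}GT^\theta\|\lesssim1$. As
$\|A^{-\theta}FT^\theta\|\lesssim\lambda^{-\theta}\omega\le1$ and $G+F=I$, we are
done.

If $\theta>1/2$, write $T-S=\EE[z(Z-z)^*+(Z-z)Z^*]$. By Cauchy--Schwarz,
\[
|\ip u{(T-S)v}|\le2\delta\lambda^{-1/2}\|A^{1/2}u\|\,\|(T+\lambda)^{1/2}v\| .
\]
So \eqref{key} holds for the deterministic pair $(T+\lambda,S+\lambda)$ in place
of $(A,B)$, with $\eta=4\delta^2/\lambda\lesssim\lambda^{2\theta-1}$. Lemma
\ref{lem:pow} gives $\|A^{-\theta}(T+\lambda)^\theta\|\lesssim1$, which suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $A,B,\eta$ be as in Lemma \ref{lem:res}. By Lemma \ref{lem:disc},
$\eta\lesssim D/n$, so $\eta\le1$ for small $c$. The same lemma gives
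$\beta_1=A^\theta v$ with $\|v\|\lesssim1$, and shows that it suffices to bound
$\EE\|\overline\beta-\beta_1\|^2$. On each machine,
\[
\hat\beta-\beta_1=\Psi_\lambda(\hS)\frac1n\sum_i\epsilon_iz_i
+\Psi_\lambda(\hS)\frac1n\sum_id_iz_i-\Phi_\lambda(\hS)\beta_1
=:U_1+U_2-U_3 .
\]
The average $\overline U$ of $M$ independent copies of a vector $U$ satisfies both
$\EE\|\overline U\|^2\le\EE\|U\|^2$ and
$\EE\|\overline U\|^2\le\|\EE U\|^2+\EE\|U\|^2/M$.

\emph{Noise.} We have $\EE U_1=0$. By \eqref{filter} and the concavity of $\ell$,
\[
\frac{\EE\|U_1\|^2}M\le\frac{\sigma^2}N\EE\tr\big(\hS\Psi_\lambda^2(\hS)\big)
\lesssim\frac{\EE\,\ell(\hS/\lambda)}{\lambda N}
\le\frac{\ell(S/\lambda)}{\lambda N}\lesssim\frac D{\lambda N}.
\]

\emph{Quadrature.} The map $x\mapsto\Psi_\lambda(\hS)n^{-1/2}\sum_ix_iz_i$ on
$\mathbb R^n$ has squared norm $\|\hS\Psi_\lambda^2(\hS)\|\lesssim1/\lambda$.
Hence $\EE\|U_2\|^2\lesssim\EE d^2/\lambda\lesssim\lambda^{2\theta}$.

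\emph{Bias.} Let $\pi_b=\PP(\|\hS\|>b)$. Since $b-\|S\|\gtrsim1$, Markov's
inequality and \eqref{moment}, in the Hilbert--Schmidt norm, give
$\pi_b\lesssim n^{-k}\EE\|z\|^{4k}$. This moment is bounded for $k=1$ by
\eqref{kurt}, and for every $k$ if $X$ is Gaussian. By \eqref{filter},
\[
\|U_3\|\lesssim\lambda^\theta\|B^{-\theta}A^\theta v\|+\II_{\{\|\hS\|>b\}} .
\]
Lemmas \ref{lem:res} and \ref{lem:pow} therefore give
\[
\frac{\EE\|U_3\|^2}M\lesssim\frac{\lambda^{2\theta}+\lambda\eta+\pi_b}M
\lesssim\lambda^{2\theta}+\frac DN,\qquad
\|\EE U_3\|^2\lesssim\lambda^{2\theta}+\lambda\eta+\pi_b^2 .
\]
This proves the first assertion.

Now let $X$ be Gaussian, and let $(e_j)$ be an orthonormal eigenbasis of $S$.
Changing the sign of one coordinate preserves the law of $z$. Hence
$\EE\Phi_\lambda(\hS)$ commutes with all these reflections and is diagonal in
this basis. By \eqref{filter} and Lemma \ref{lem:pow} with $s=\theta/2$,
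\[
\|\EE U_3\|\lesssim\sup_j\big|\EE\ip{e_j}{\Phi_\lambda(\hS)A^\theta e_j}\big|
\lesssim\lambda^\theta\sup_j\EE\|B^{-\theta/2}A^{\theta/2}e_j\|^2+\pi_b
\lesssim\lambda^\theta+\lambda\eta+n^{-k}.
\]
Squaring proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
In $T=L(\EE XX^*)L$, the middle factor has $j$-th eigenvalue at most
$\kappa^2/j$. The singular value inequality $s_{i+j-1}(PQ)\le s_i(P)s_j(Q)$ gives
$\mu_j\lesssim j^{-4\alpha-1}$. Thus $\mu_j\lesssim j^{-1/p_*}$ with $p_*<1$, and
\[
D\le1+\int_0^\infty\log\big(1+Cx^{-1/p_*}/\lambda\big)\,dx\lesssim\lambda^{-p_*},
\qquad\frac D{\lambda N}\lesssim\lambda^{2\theta}.
\]
For $\alpha\ge1$, condition \eqref{G} gives
$\omega\le\lambda^\theta/(m\lambda^{\gamma_0})$. For $\alpha<1$ we have
$\alpha\gamma_0\ge1+\theta$, so $\omega\le\lambda^{\theta+1/2}$. In both cases
$\omega\le\lambda^\theta$ and $\omega\to0$.

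In case (a), $1/n\le\lambda^{(1+2\theta+3p)/2}$. Hence $D/n\to0$ and
$n^{-2}\le\lambda^{2\theta}$, and \eqref{M1} gives
$\lambda D/n\lesssim\lambda^{2\theta}$.

In case (b), $1/n\le\lambda^{2p}$. Hence $D/n\to0$ and
$n^{-2k}\le\lambda^{2\theta}$ for large $k$, and \eqref{M2} gives
$\lambda D/n\lesssim\lambda^\theta$.

Theorem \ref{thm:finite} completes the proof in both cases.
\end{proof}

\subsection{Establishing Lower Rates}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\lambda$ as in \eqref{param}, $J=\lceil\lambda^{-p}\rceil$ and
$r=R\mu_{2J}^\theta\asymp\lambda^\theta$. Let $V$ be the centered ball of radius
$r$ in the span of the eigenvectors of $T$ with indices $J+1,\dots,2J$. Every
$\beta\in V$ satisfies Assumption \ref{A1}. The law $\PP_\beta$ of the sample
with slope $\beta$ obeys
\[
\mathrm{KL}(\PP_\beta\|\PP_0)=\frac{N\ip\beta{T\beta}}{2\sigma^2}
\lesssim N\lambda^{1+2\theta}\le J .
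\]
Fix $\tilde\beta$ and $0<\varepsilon<1$, and let
$E_\beta=\{\|\tilde\beta-\beta\|<\varepsilon r\}$. For each sample, the
$\beta\in V$ for which $E_\beta$ occurs fill at most a fraction $\varepsilon^J$
of $V$. By Fubini's theorem, $\PP_0(E_\beta)\le\varepsilon^J$ for some
$\beta\in V$.

Jensen's inequality gives
$\EE_\beta f\le\mathrm{KL}(\PP_\beta\|\PP_0)+\log\EE_0e^f$. Take
$f=J\log(1/\varepsilon)\II_{E_\beta}$, for which $\EE_0e^f\le2$. Then
$\PP_\beta(E_\beta)\lesssim1/\log(1/\varepsilon)$, uniformly in $N$ and
$\tilde\beta$. Let $\varepsilon\to0$.
\end{proof}

\section*{Appendix. Proof of Proposition \ref{prop:sharp}}

Throughout, $\epsilon=0$, $\lambda$ is given by \eqref{param}, and $N\to\infty$
along a suitable sequence. We write $x\gg y$ for $x/y\to\infty$. The filters
below have every qualification.

\subsection*{A. Necessity of (G)}

Suppose that \eqref{G} fails, so that $\alpha>3/2$. Take $M=1$ and the spectral
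cut-off $\Psi_\lambda(t)=t^{-1}\II_{\{t\ge\lambda\}}$.

\emph{The grid.} Choose $\gamma>\gamma_0$ and $s>0$ with
$s<1/(4\alpha)<\gamma<\theta+(1+\alpha)s$. Take $k\asymp\lambda^{-s}$ and
$h\asymp\lambda^\gamma$ such that $k$ and $1/(4kh)$ are integers. Then
\[
kh\to0,\qquad k^{-4\alpha}\gg\lambda,\qquad hk^{1+\alpha}\gg\lambda^\theta .
\]
Use spacing $h$ where $\cos2\pi kt>0$ and spacing $h/2$ elsewhere. Since
$m=3/(2h)$, this grid is admissible in (I) and (II).

\emph{A direction with large quadrature error.} The quadrature error of $f$ is
$\int\tau f'$, where $\tau(t)=r_{i+1}-t$ on $[r_i,r_{i+1})$. The function
$\tau(t)\cos2\pi kt$ has period $1/k$, is bounded by $h$, and has mean
$(1+o(1))h/(4\pi)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, and put
$\beta_0=L\chi$ and $u=\chi\sin2\pi kt$. Taking $f=uv$ with $\|v\|\le1$, we
obtain, in the norm of $H$,
\[
(L-L_m)u=\tfrac12kh\,\beta_0+o(kh).
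\]
Also $\|u\|\lesssim k^\alpha$. The decay of the Fourier coefficients of $\chi v$
gives $\|Lu\|\lesssim k^{-\alpha}$.

Set $\psi=u+c_N\chi$. If $\theta=0$, take $c_N=kh/2$. If $\theta>0$, choose
$c_N=O(k^{-\alpha})$ so that $L\psi\perp\beta_0$. Then
\[
(L-L_m)\psi=\tfrac12kh\,\beta_0+o(kh),\qquad
L_m\psi=(c_N-\tfrac12kh)\beta_0+O(k^{-\alpha})+o(kh).
\]
Consider $Q_N=|\ip{(L-L_m)\psi}{\beta_0}|/\|L_m\psi\|$. If $\theta=0$, then
$Q_N\to\infty$. If $\theta>0$, then $Q_N\gtrsim\min\{1,hk^{1+\alpha}\}$. In both
cases $Q_N\gg\lambda^\theta$.

\emph{The covariate.} We build $X=\sum_{i\ge0}\xi_i\psi_i$ in stages, with
independent standard normal $\xi_i$ and $\psi_0=\chi$. Suppose that linearly
independent $\psi_0,\dots,\psi_{j-1}$ and a number $\varepsilon_j>0$ are fixed.
Put $\psi_j=\varepsilon_jk^{-\alpha}\psi$, and for now truncate the sum at $j$.

As $N\to\infty$, the Gram matrix of $\psi_0,\dots,\psi_{j-1},\psi$ for the form
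$\ip{L_m\cdot}\cdot$ has a positive definite limit, because $L_m\to L$,
$L_m\psi\to0$ and $\ip{L_m\psi}\psi\to\frac12\int\chi^2$. So for
$f=\sum_{i\le j}x_i\psi_i$,
\[
\|L_mf\|\ge\ip{L_mf}f/\|f\|\gtrsim k^{-2\alpha}|x| .
\]
With probability tending to one, the sample covariance of $(\xi_0,\dots,\xi_j)$
is at least $I/2$. All nonzero eigenvalues of $\hS$ then exceed $\lambda$, so
$\hat\beta$ is a least squares solution. As the $L_m\psi_i$ are linearly
independent, it fits exactly: $\ip{L_m\psi_i}{\hat\beta}=\ip{L\psi_i}{\beta_0}$
for $i\le j$. The equation for $i=j$ gives $\|\hat\beta-\beta_0\|\ge Q_N$.

Fix $N=N_j>N_{j-1}$, and with it $\psi_j$, so that with probability greater than
$1/2$ we have $\|\hat\beta-\beta_0\|>j\lambda^\theta$ and
$\lambda\notin\operatorname{spec}\hS$. This is an open condition on the data. Its
probability stays above $1/2$ for the full sum if the later $\varepsilon_i$ are
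small enough. Taking also $\varepsilon_i\le2^{-i}$ makes the eigenvalues of $T$
decay exponentially, so every $p$ is allowed. Assumption \ref{A1} is automatic
for $\theta=0$. For $\theta>0$ it holds because $T\beta_0=\|\beta_0\|^2\beta_0$.
Thus (I) and (II) both fail.

If $T$ is required to be injective, insert between the stages further small
summands $\xi'\psi'$ with $L\psi'\perp\beta_0$.

\subsection*{B. Necessity of (M2)}

In this part and the next, $(e_j)$ is an orthonormal eigenbasis of $L$,
$\beta_0=e_1$, and $T=\sum\mu_je_je_j^*$ with $\mu_j=j^{-1/q}$ for some $q<p_*$.
Then $X=L^{-1}Z$ satisfies $\EE\|X\|^2\asymp\sum j^{4\alpha-1/q}<\infty$. The
filters will be continuous. So for fixed $N$, the estimator converges almost
surely as $m\to\infty$ to the estimator with $z=Z$. Since (I) and (II) bound $m$
only from below, Fatou's lemma lets us assume $z=Z$. Write $A=T+\lambda$,
$B=\hS+\lambda$ and $w=(\hS-T)e_1$.

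Suppose that \eqref{M2} fails, and choose $q<p_*$ with $\theta>1+2p-q$. Let $Z$
be Gaussian, and use gradient flow, for which $\Phi_\lambda(t)=e^{-t/\lambda}$.
Take $n\asymp\lambda^{-2p}\log^2N$, which (II) allows. Let $\nu$ be the mean
spectral measure of $\hS$ at $e_1$. Lemma \ref{lem:res} gives, for
$\lambda\le x<1$,
\[
\mathcal I(x):=\int\frac{(t-1)^2}{t+x}\,d\nu(t)=\EE\ip w{(\hS+x)^{-1}w}
\lesssim\frac{x^{-q}}n .
\]

We next bound $\mathcal I(\lambda)$ from below. There are
$J\asymp\lambda^{-q}=o(n)$ indices $j\ge2$ with $\mu_j\ge\lambda$. Over these
indices, let $\Xi=(\ip{Z_i}{e_j}/\sqrt{\mu_j})$, a standard Gaussian $n\times J$
matrix. Put
\[
y=(\ip{Z_i}{e_1})_{i\le n},\qquad g=\Xi^\top y/n,\qquad
v=\sum_jg_j\mu_j^{-1/2}e_j .
\]
Then $\EE\ip wv=\EE|g|^2=J/n$. Since $\EE\tr(\Xi\Xi^\top)^2=nJ(n+J+1)$, we also
have $\EE\ip v{Bv}\le\EE|\Xi g|^2/n+\EE|g|^2\le4J/n$. By Cauchy--Schwarz,
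$\mathcal I(\lambda)\ge J/(4n)$.

For fixed $\Lambda>1$ and small $\lambda$, splitting the integral at
$\Lambda\lambda$ gives
$\mathcal I(\lambda)\le\lambda^{-1}\nu[0,\Lambda\lambda]+2\mathcal I(\Lambda\lambda)$.
With $\Lambda$ large, this yields $\nu[0,\Lambda\lambda]\gtrsim\lambda^{1-q}/n$.
Therefore
\[
\|\EE\overline\beta-\beta_0\|\ge\int e^{-t/\lambda}\,d\nu(t)
\gtrsim\lambda^{1-q}/n\gg\lambda^\theta,
\]
and (II) fails.

\subsection*{C. Necessity of (M1)}

Suppose that \eqref{M1} fails, and choose $q<p_*$ with $\theta>\frac32(1+p)-q$.
Take $n\asymp\lambda^{-(1+2\theta+3p)/2}\log N$, which (I) allows, and
$J=\lceil\lambda^{-q}\rceil$. Since $q<1/3$ and $n\gg\lambda^{-2}$, we have
$n\gg J^6$.

\emph{The covariate and the filter.} Let $\zeta_j$ be i.i.d.\ centered variables
whose two values are the roots of $\zeta^2=1+\zeta$. They have variance one. Put
$Z=\pm(e_1+\sum_{j\ge2}\sqrt{\mu_j}\zeta_je_j)$ with an independent fair sign.
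Assumption \ref{A4} holds because the $\zeta_j$ are bounded and independent.

Define the filter by $\Phi_\lambda(t)=(1-t)\varphi(t)$. Here $\varphi$ is
continuous, $|\varphi|\le1$, $\varphi=1$ on $[0,\mu_{3J}]$, $\varphi=0$ on
$[\mu_J,\infty)$, and
\[
\varphi(\mu_j(1+x))=\operatorname{sign}x\qquad
\text{for }J<j\le2J\text{ and }1/N\le|x|\le1/(4J).
\]
On each machine, $\hat\beta-\beta_0=\varphi(\hS)w$. If $\bar\zeta_j$ is the local
sample mean of $\zeta_j$, then
\[
\ip w{e_j}=\sqrt{\mu_j}\,\bar\zeta_j,\qquad
t_j:=\ip{\hS e_j}{e_j}=\mu_j(1+\bar\zeta_j).
\]

\emph{The local error.} Let $\Delta=\|A^{-1/2}(\hS-T)A^{-1/2}\|$. Since
$\|A^{-1/2}Z\|^2\lesssim J$, inequality \eqref{moment} gives
$\EE\Delta^{2k}\lesssim(J^2/n)^k$ for every $k$. So, for any fixed small $c>0$,
we have $J\Delta\le c$ on all machines with probability tending to one. We work
on this event and fix $J<j\le2J$.

By the min-max principle, the eigenvalues of $\hS$ satisfy
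$|\hat\mu_i-\mu_i|\le\Delta(\mu_i+\lambda)$. Also
$|t_j-\mu_j|\lesssim\lambda\Delta$. Hence every spectral value $t\ne\hat\mu_j$
of $\hS$ has $|t-t_j|\gtrsim(t+\lambda)/J$. The spectral measure $\nu_j$ of $\hS$
at $e_j$ has mean $t_j$, and
\[
\int\frac{(t-t_j)^2}{t+\lambda}\,d\nu_j=\|B^{-1/2}(\hS-t_j)e_j\|^2
\lesssim\lambda\Delta^2 .
\]
It follows that
\[
\int_{t\ne\hat\mu_j}(t+\lambda)\,d\nu_j\lesssim\lambda J^2\Delta^2,\qquad
\int_{t\ne\hat\mu_j}|t-t_j|\,d\nu_j\lesssim\lambda J\Delta^2 .
\]
The first bound gives $\nu_j\{\hat\mu_j\}\ge1/2$ and
$\|B^{1/2}(\varphi(\hS)-\varphi(\hat\mu_j))e_j\|\lesssim\sqrt\lambda J\Delta$.
The second then gives $|\hat\mu_j-t_j|\lesssim\lambda J\Delta^2$. Together with
$\|B^{-1/2}w\|\lesssim\Delta$, these estimates yield
\[
\mu_j^{-1/2}\ip{\hat\beta-\beta_0}{e_j}
=\varphi(\hat\mu_j)\bar\zeta_j+O(J\Delta^2)
=|\bar\zeta_j|+O(J\Delta^2+1/N).
\]

\emph{Averaging.} Average this identity over $j$ and over the machines. The
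variables $|\bar\zeta_j|$ are independent, with mean $\asymp n^{-1/2}$ and
variance at most $1/n$. The remainder has mean $O(J^3/n)=o(n^{-1/2})$. So the
average is $\gtrsim n^{-1/2}$ with probability tending to one. By
Cauchy--Schwarz,
\[
\|\overline\beta-\beta_0\|^2\gtrsim\lambda J/n\gg\lambda^{2\theta},
\]
and (I) fails. \qed

\end{document}
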